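# Lower bounds for cyclical projections in context-specific graphical log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-specific graphical log-linear models can be fitted by imposing their independence restrictions one at a time, in cycles, starting from the observed table. We show that this can take a number of cycles that is triply exponential in the number of variables and almost exponential in the sample size. For every $d\ge7$ we construct a model on $d$ binary variables and a table without empty cells for which the iterates remain at total variation distance at least $1/64$ from the maximum likelihood estimate for $2^{2^{2^{d-4}-3}}$ cycles. The estimate itself is within a constant factor of the uniform distribution. The bound survives reordering of the cycles and extends to random and greedy selection of the restrictions. The usual stopping rule accepts the wrong answer unless its tolerance is triply exponentially small. Close to the estimate we obtain matching bounds: with $n$ observations, the worst-case number $R$ of linearized cycles needed to halve the error satisfies $\log\log R=\Theta(\min\{2^d+\log\log n,\log n\})$. A further example needs doubly exponentially many projections in every order.

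## 1 Introduction

Context-specific independence allows a log-linear model to state that two variables are unrelated for some, but not all, values of the other variables (Corander, 2003; Højsgaard, 2004). The stratified graphs (SGs) of Nyman et al. (2014a) display such statements as labels on the edges of a chordal graph. When the labels may overlap freely, the models must in general be fitted iteratively.

For this purpose Nyman et al. (2014b), building on Csiszár (1975) and Rudas (1998), proposed a cyclical projection algorithm. It starts from the observed table and repeatedly replaces the current table by its maximum likelihood (ML) fit under a single restriction. They give a convergence theorem without a rate, terminate when a whole cycle changes the table by less than a tolerance, and use the result to score models in a search over all SGs. It is natural to ask whether the theorem can be supplemented by a useful bound on the number of cycles, or on the error at termination.

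Rates are known for related methods. Eckstein and Lakhal (2025) prove geometric convergence of general iterative proportional fitting when the log-densities of the iterates are bounded. Straszak and Vishnoi (2019) give upper and lower bounds on the size of the parameters of maximum entropy distributions. These results concern the log-linear parameters, whereas the projection algorithm preserves the sufficient statistics and approaches the model from outside. It is closer to a reversible chemical reaction network. For mass-action kinetics, trajectories of such networks stay away from the boundary (OpenAI, 2026), but they can exhibit long plateaus (Awazu and Kaneko, 2008; Sugie et al., 2026). We know of no published lower bound for the projection algorithm.

Here we show that no useful general bound exists, even for tables without empty cells. For eight variables the number of cycles can grow at least like $n^{8192}$ in the sample size $n$, and in general the exponent is doubly exponential in the number of variables. In these examples the fitted distribution does not depend on $n$ and has no unusually small probabilities. We also determine the worst local rate of convergence on the scale of its double logarithm, and show that no order of the projections gives a running time polynomial in the size of the table.

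Two ideas are borrowed. Repeated squaring by reversible rules is familiar from Mayr and Meyer (1982). Delay caused by a scarce intermediate is the mechanism of metastability in the Becker–Döring equations (Penrose, 1989). What has to be shown here is that these effects can be produced by strata on binary variables, and that they control the algorithm from a starting point at which every cell holds at least one observation.

Section 2 recalls the algorithm and Section 3 introduces the basic construction. The main lower bound is proved in Section 4. Section 5 treats the local rate and Section 6 arbitrary orders. The last section discusses consequences and limitations, and one calculation is left to an appendix.

## 2 Stratified graphs and cyclical projections

Let $X_1,\dots,X_d$ be binary variables. Their $N=2^d$ joint outcomes are called *cells*. A *table* is a vector $x$ of positive real numbers, indexed by the cells, with sum $n$. The observed table $x^0$ always has positive integer entries. The *distance* between two tables is the total variation distance $\|x-x'\|_1/(2n)$. We write $[a]$ for the unit vector of the cell $a$, and logarithms are natural.

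**Definition 1.** *Square.* A square consists of the four cells obtained by fixing all but two variables. It is written $(a,u;b,c)$, where $\{a,u\}$ and $\{b,c\}$ are the diagonals. Its *vector* is $v=[b]+[c]-[a]-[u]$. Its *restriction* is $x_ax_u=x_bx_c$, that is, $v\cdot\log x=0$.

The restriction says that the two free variables are independent in the context given by the others. An SG whose underlying graph is complete is therefore an arbitrary set of squares, and all our examples are of this kind. The ML projection for one square is

$$
x\longmapsto x+tv,\qquad t=\frac{x_ax_u-x_bx_c}{x_a+x_u+x_b+x_c}. \tag{1}
$$

For a general SG the algorithm uses one projection for the underlying graph and one for each context in each stratum. On positive tables, each of these is the ML projection onto a model given by a set of squares. For the graph this follows from the Hammersley–Clifford theorem (Lauritzen, 1996).

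Let $V$ be the span of the vectors of all squares of an SG. The ML estimate $\hat x$ is the unique table satisfying

$$
\hat x-x^0\in V,\qquad v\cdot\log\hat x=0\quad\text{for all }v\in V \tag{2}
$$

(Birch, 1963; Haberman, 1973). The same characterization applies to each single projection, so all iterates are positive and lie in $x^0+V$.

Put $H(x)=-\sum_i x_i\log x_i$. The *gain* of a projection $x\mapsto x'$ is $\gamma=H(x')-H(x)$. Since $(x-x')\cdot\log x'=0$, the gain equals the divergence $\sum_i x_i\log(x_i/x_i')$. The Hellinger and Pinsker inequalities give

$$
\sum_i\bigl(\sqrt{x_i}-\sqrt{x_i'}\bigr)^2\le\gamma,\qquad \|x-x'\|_1^2\le2n\gamma. \tag{3}
$$

A *cycle* applies each of the $m$ projections once. The order may change from cycle to cycle and may depend on the data. We also consider the *greedy* rule, which always applies a projection of largest gain, and the *random* rule, which selects projections independently and uniformly. The stopping rule of Nyman et al. (2014b) terminates after the first cycle in which the changes $\|x-x'\|_1/n$ sum to less than $\epsilon$.

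**Lemma 1.** *The stopping rule terminates after at most $1+2md/\epsilon^2$ cycles.*

*Proof.* By (3) and the Cauchy–Schwarz inequality, a cycle that does not cause termination has total gain at least $n\epsilon^2/(2m)$. The values of $H$ lie in an interval of length $nd\log2$. ∎

## 3 A chain of context-specific independencies

Let $d\ge7$ and $3\le k\le2^{d-4}-2$, and put $K=2^k$. Number the outcomes of $(X_4,\dots,X_d)$ by $i=0,\dots,2^{d-3}-1$ along a Gray code, so that consecutive outcomes differ in one variable. Number the outcomes $00,01,11,10$ of $(X_2,X_3)$ by $z=0,1,2,3$.

A pair $s=(i,z)$ is called a *site*. It consists of a *lower* cell with $X_1=0$, also denoted by $s$, and an *upper* cell $\bar s$ with $X_1=1$. Its *total* is $x_s+x_{\bar s}$. Two sites are *neighbours* if they have the same $z$ and consecutive $i$, or the same $i$ and consecutive $z$ modulo 4.

**Definition 2.** *Link and junction.* The link between neighbours $s$ and $s'$ is the square formed by their four cells. Its restriction is $x_s/x_{\bar s}=x_{s'}/x_{\bar s'}$. A junction is a square of four lower cells.

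For $0\le j\le k-1$, the *level* $\Lambda_j$ is the following path of six sites:

$$
a_j=(2j,0),\quad b_j=(2j+1,0),\quad(2j+1,3),\quad(2j+1,2),\quad e_j=(2j+2,2),\quad c_j=(2j+2,1).
$$

Put $u_j=(2j+1,1)$ for these $j$, and let $\Lambda_k$ consist of $a_k=(2k,0)$ alone. All these sites are distinct, as Table 1 shows.

| | $i=2j$ | $i=2j+1$ | $i=2j+2$ |
|---|---|---|---|
| $z=0$ | $a_j$ (1) | $b_j$ (2) | $a_{j+1}$ |
| $z=1$ | $c_{j-1}$ | $u_j$ | $c_j$ (6) |
| $z=2$ | $e_{j-1}$ | (4) | $e_j$ (5) |
| $z=3$ | | (3) | |

*Table 1: The level $\Lambda_j$, with its sites numbered along the path.*

**Definition 3.** *Chain.* The chain consists of the links between consecutive sites of each level, together with the junctions $J_j=(a_{j+1},u_j;b_j,c_j)$ for $0\le j\le k-1$.

As an example, suppose that the restrictions of the chain hold and that all upper cells and all $u_j$ have the value $h$. If the lower cells of $\Lambda_0$ have the value $qh$, then those of $\Lambda_j$ have the value $q^{2^j}h$.

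In the SGs built from the chain, the lower cells of the levels are called *small*. The other cells that belong to some square are *large*, and the remaining cells are *idle*. Idle cells never change. The *level sum* $x(\Lambda_j)$ is the sum over the lower cells of $\Lambda_j$.

A link vector changes no level sum and no site total. Conversely, since a level is a path, its link vectors span all changes on its sites that preserve the level sum and the site totals.

## 4 The number of cycles

In this section $k=2^{d-4}-2$, so that $K\ge64$ and $N=16k+32$. The aim is to make the ML estimate large on the small cells, while the algorithm can fill them only through the far end of the chain.

### 4.1 The model and the data

Continue the path $\Lambda_{k-1}$ from $c_{k-1}$, with five more links, through the sites

$$
(2k+1,1),\quad(2k+2,1),\quad(2k+2,2),\quad(2k+2,3),\quad f=(2k+1,3).
$$

Add a level $\Lambda_{k+1}$ consisting of $r=(2k,3)$ alone. With $e=e_{k-1}$, $u_+=(2k+1,0)$ and $u_*=(2k+1,2)$, add the junctions

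$$
J_+=(r,u_+;a_k,f),\qquad J_*=(r,u_*;e,f).
$$

The resulting SG has $m=6k+7$ squares, and each small cell belongs to at most three of them. The large cells are the upper cells of $\Lambda_0,\dots,\Lambda_{k-1}$ and the *$u$-cells* $u_0,\dots,u_{k-1},u_+,u_*$.

Consider a vector in $V$ in which the junction vectors have coefficients $t_0,\dots,t_{k-1},t_+,t_*$, and put $t_{-1}=0$. It changes each $u$-cell by minus the corresponding coefficient. It changes the level sums by

$$
\begin{aligned}
\Delta_j&=2t_j-t_{j-1}\quad(0\le j\le k-2), &\Delta_{k-1}&=2t_{k-1}-t_{k-2}+t_++2t_*,\\
\Delta_k&=t_+-t_{k-1}, &\Delta_{k+1}&=-t_+-t_*.
\end{aligned} \tag{4}
$$

Hence it changes the weighted sum

$$
M(x)=\sum_{j=0}^k2^jx(\Lambda_j)+\tfrac32Kx_r
$$

by $-Kt_*/2$. In particular, only the projection for $J_*$ changes $M$.

Call a positive integer $h$ *admissible* if $25$ divides $h$, $K$ divides $h-1$, and $h\ge10^8K\log h$. There are infinitely many admissible values, and the smallest is $O(kK)$. Let $\hat x$ have the value

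- $60h$ on the large upper cells,
- $25h$ on $u_+$ and $u_*$,
- $h/25$ on $r$,
- $h$ on all other cells.

This table satisfies every restriction. Its sum is $n=(370k+374.04)h$, and any two of its entries differ by a factor of at most $1500$.

**Lemma 2.** *The table $\hat x$ is the ML estimate for an integer table $x^0$ that equals $1$ on every small cell, lies in $[40h,81h]$ on the large upper cells, and lies in $[4h-3,45h]$ on the $u$-cells.*

The table is given explicitly in Appendix A. It has $M(x^0)=11K-6$. We next show that the large cells hardly move while $M$ stays near this value.

**Lemma 3.** *Let $x\in x^0+V$ be a table with $M(x)\le13K$. Then its large upper cells lie in $[39h,82h]$, its $u$-cells are at least $3h$, and*

$$
H(x)-H(x^0)\le130K\log(81h). \tag{5}
$$

*Proof.* Put $B=13K$ and apply (4) to $x-x^0$. For $j\le k-2$, the number $2^{j+1}t_j=\sum_{i\le j}2^i\Delta_i$ is a difference of two numbers in $[0,B]$, so $|t_j|\le2^{-j-1}B$. The change in $M$ gives $|t_*|\le2B/K$. The last two equations in (4) then give $|t_+|\le3B/K$ and $|t_{k-1}|\le4B/K$. The absolute values of all junction coefficients thus sum to at most $2B$.

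It follows that the absolute changes sum to at most $2B$ over the $u$-cells, and to at most $6B$ over the site totals of the levels. Over the small cells they sum to at most $M(x)+M(x^0)\le2B$. Over all large cells they therefore sum to at most $10B=130K\le h/2$. This gives the stated ranges.

By concavity and equality of the sums, $H(x)-H(x^0)\le\sum_i(x_i^0-x_i)\log x_i^0$. Only large cells contribute, since $x^0_i=1$ on small cells. This gives (5). ∎

### 4.2 The lower bound

Put $\rho=1300K/h<1$. The next lemma says that the cell $e$ is extremely small unless the projections are producing a gain comparable to its value.

**Lemma 4.** *Let $\mathcal Y$ be a finite set of tables in $x^0+V$, all with $M\le13K$, such that every restriction holds in at least one member of $\mathcal Y$. Suppose that $|\sqrt{y_s}-\sqrt{y_s'}|\le2\sqrt\gamma$ for all small cells $s$ and all $y,y'\in\mathcal Y$. Then every $y\in\mathcal Y$ satisfies*

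$$
y_e\le\max\{h\rho^{K/2}/100,\ 10^4\gamma\}.
$$

*Proof.* For $j\le k-1$, let $\mu_j$ be the largest value taken in $\mathcal Y$ by a lower cell of the first six sites of $\Lambda_j$.

Let $j\ge1$. In a member satisfying $J_{j-1}$, Lemma 3 gives $\sqrt{y_{a_j}}\le\mu_{j-1}/\sqrt{3h}$. After adding $2\sqrt\gamma$, this bound holds in every member.

Now follow the path from $a_j$. In a member satisfying the link from $s$ to $s'$, we have $\sqrt{y_{s'}}\le\frac32\sqrt{y_s}$, because $82/39<9/4$. Passing to an arbitrary member again costs $2\sqrt\gamma$. Five links give

$$
\sqrt{\mu_j}\le\Bigl(\frac32\Bigr)^5\frac{\mu_{j-1}}{\sqrt{3h}}+2\sqrt\gamma\sum_{i=0}^5\Bigl(\frac32\Bigr)^i\le\frac{5\mu_{j-1}}{\sqrt h}+50\sqrt\gamma .
$$

Thus $\mu_j\le\max\{100\mu_{j-1}^2/h,\,10^4\gamma\}$.

Every $\mu_j$ is at most $13K=h\rho/100$, so $100\mu_{j-1}^2/h\le\mu_{j-1}$. Induction now gives $\mu_j\le\max\{h\rho^{2^j}/100,\,10^4\gamma\}$. Take $j=k-1$. ∎

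**Theorem 1.** *Let $d\ge7$, $k=2^{d-4}-2$ and $K=2^k$, let $h$ be admissible, and put*

$$
T=\Bigl\lfloor\Bigl(\frac{h}{1300K}\Bigr)^{K/2}\Bigr\rfloor .
$$

*For the SG and the observed table above, every iterate in the first $T$ cycles is at distance at least $1/64$ from the ML estimate, whatever the order within each cycle. The same holds for the first $T$ projections of the greedy rule and, with probability at least $6/7$, for the first $T$ projections of the random rule.*

*Proof.* If $M(x)\le13K$, the small cells of $x$ sum to at most $h$. Those of $\hat x$ sum to at least $(6k+6)h$. The distance is then at least $(6k+5)/(370k+375)\ge1/64$. It therefore suffices to control $M$.

When $M(x)\le13K$, we have $x_e,x_f\le26$. By (1) and Lemma 3, the projection for $J_*$ increases $M$ by at most

$$
\frac K2\,\frac{x_ex_f}{x_{u_*}}\le\frac{5Kx_e}{h}\le K. \tag{6}
$$

Consider a cycle that starts with $M\le12K$ and has total gain $\gamma$. By (6), $M\le13K$ throughout the cycle. Each restriction holds immediately after its own projection. Each small cell changes at most three times, so by (3) its square root varies by at most $\sqrt{3\gamma}$. Lemma 4 thus applies to the tables of the cycle. Together with (6), it shows that the cycle increases $M$ by at most

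$$
\frac{K\rho^{K/2}}{20}+\frac{5\cdot10^4K}{h}\,\gamma. \tag{7}
$$

Suppose that each of the first $t\le T$ cycles starts with $M\le12K$. Their gains telescope, and the sum is bounded by (5). Since $h$ is admissible and $\log(81h)\le\frac54\log h$, the total increase in $M$ is at most

$$
\frac K{20}+\frac{6.5\cdot10^6K^2\log(81h)}{h}<\frac K7. \tag{8}
$$

As $M(x^0)<11K$, the next cycle also starts with $M\le12K$. The first assertion follows by induction.

For the other two rules, let $x$ be an iterate with $M(x)\le12K$, and let $\gamma$ be the largest gain available at $x$. By (3) and (6), Lemma 4 applies to the set consisting of $x$ and its $m$ projections. So (7) bounds the increase in $M$ that $J_*$ would cause. The greedy rule has gain exactly $\gamma$, and the preceding induction applies with single projections in place of cycles.

The random rule selects $J_*$ with probability $1/m$ and has conditional expected gain at least $\gamma/m$. The conditional expectation of the positive part of the increment of $M$ is therefore bounded by (7), with the expected gain in place of $\gamma$. Stop after $T$ steps, or when $M$ first exceeds $12K$. At that time $M\le13K$ still holds, so (5) applies. By (8), the positive increments up to that time have expected sum less than $K/7$. Exceeding $12K$ requires their sum to exceed $K$, which has probability at most $1/7$ by Markov's inequality. ∎

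**Corollary 1.** *The examples of Theorem 1 have the following properties.*

1. *For every admissible $h$, $T\ge2^{2^{2^{d-4}-3}}$.*
2. *For fixed $d$ and increasing $h$, $T$ is of order $n^{K/2}$, while $\hat x/n$ stays fixed.*
3. *For the smallest admissible $h$, $T\ge\exp(\alpha n/\log^2n)$, where $\alpha>0$ is an absolute constant.*
4. *For every tolerance $\epsilon\ge\sqrt{2md/(T-1)}$, the stopping rule returns a table at distance at least $1/64$ from the ML estimate.*

*Proof.* We have $T\ge2^{K/2}$, which is the first statement. For fixed $d$, both $n$ and $\hat x$ are proportional to $h$, which gives the second. For the smallest $h$ we have $n=O(k^2K)$ and $k=O(\log n)$, which gives the third. The fourth follows from Lemma 1. ∎

For example, the exponent $K/2$ equals $32$ for seven variables and $8192$ for eight.

## 5 The rate of convergence near the estimate

Fix an SG, an observed table and an order of the projections. Put $\hat\theta=\hat x/n$, and use the inner product $\langle w,w'\rangle=\sum_iw_iw_i'/\hat\theta_i$ with norm $\|\cdot\|$.

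Let $V_l$ be the span of the square vectors belonging to the $l$th projection. Differentiating (2), with $V_l$ in place of $V$, shows that the derivative of this projection at $\hat x$ is the orthogonal projection $\Pi_l$ onto $V_l^\perp$. To first order, a cycle therefore applies $\Pi=\Pi_m\cdots\Pi_1$ to the error $x-\hat x\in V$.

**Definition 4.** *Halving time.* The halving time is the least $t\ge1$ such that $\|\Pi^tw\|\le\frac12\|w\|$ for all $w\in V$. Let $R(d,n)$ be its maximum over all SGs on $d$ binary variables, all orders, and all tables of $n$ observations without empty cells.

**Theorem 2.** *For all $d\ge2$ and $n\ge N$,*

$$
R(d,n)\le8N^44^N\min\{n^{N2^N},\,N^n\}. \tag{9}
$$

*If $d\ge7$, $3\le k\le2^{d-4}-2$, $K=2^k$, $h\ge100K$ is an integer and $n\ge(7k+2)h+N$, then*

$$
R(d,n)\ge\frac16\Bigl(\frac h{3K}\Bigr)^{K/4}. \tag{10}
$$

*Consequently there is an absolute constant $n_0$ such that, uniformly for $d\ge7$ and $n\ge\max\{2N,n_0\}$,*

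$$
\log\log R(d,n)=\Theta\bigl(\min\{2^d+\log\log n,\ \log n\}\bigr).
$$

*Proof.* We begin by bounding $\mu=\min_i\hat\theta_i$. The uniform distribution belongs to the model, so $\sum_ix_i^0\log\hat\theta_i\ge-n\log N$. Since every $x_i^0\ge1$, we obtain $\mu\ge N^{-n}$.

For a second bound, choose a basis $v_1,\dots,v_\nu$ of $V$ among the square vectors. These have Euclidean length 2, so by Hadamard's inequality the maximal minors of the basis matrix are at most $2^N$ in absolute value. A nonzero vector of $V$ with minimal support is called elementary. By Cramer's rule, it can be scaled so that its entries are such minors up to sign. Every vector of a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign (Rockafellar, 1969).

Suppose that $\hat\theta_a<1/n$. Decomposing $x^0-\hat x$ in this way gives an integer vector $y\in V$ with $y_a\ge1$ and $|y_i|\le2^N$, such that $y_i<0$ implies $\hat x_i>x_i^0\ge1$. Since $y\cdot\log\hat\theta=0$,

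$$
\log\frac1{\hat\theta_a}\le\sum_{y_i>0}y_i\log\frac1{\hat\theta_i}=\sum_{y_i<0}|y_i|\log\frac1{\hat\theta_i}\le N2^N\log n .
$$

Thus $1/\mu$ is at most the minimum in (9).

The passage from $\mu$ to a rate is a standard argument for products of orthogonal projections (compare Smith et al., 1977). Let $w_0\in V$ have norm 1, and put $w_l=\Pi_lw_{l-1}$ and

$$
\delta=1-\|w_m\|^2=\sum_l\|w_l-w_{l-1}\|^2 .
$$

Then $\|w_0-w_l\|\le\sqrt{m\delta}$ for every $l$. Each $v_i$ is orthogonal to some $w_l$ and has norm at most $2/\sqrt\mu$, so $|\langle w_0,v_i\rangle|\le2\sqrt{m\delta/\mu}$.

The Euclidean length of $w_0$ is at most 1. By Cramer's rule and Hadamard's inequality, its coefficients in the basis are at most $2^N$ in absolute value. Therefore

$$
1=\langle w_0,w_0\rangle\le N2^{N+1}\sqrt{m\delta/\mu}.
$$

As $m\le N^2$, this gives $\delta\ge\mu/(4N^44^N)$ for every $w_0$, and (9) follows.

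For (10), take the chain of Section 3, without the additions of Section 4. Write $e=e_{k-1}$, $c=c_{k-1}$, $e'=(2k+1,2)$ and $c'=(2k+1,1)$, and add the square $(e,c';c,e')$. Give the $7k+2$ large cells the count $h$ and the small cells the count 1. Distribute the remaining observations over the idle cells, leaving none empty.

The sum $\sum_{j\le k}2^jx(\Lambda_j)$ is now constant on $x^0+V$ and is less than $7K$. As in Lemma 3, the coefficient of $J_j$ in $\hat x-x^0$ is at most $7K2^{-j-1}$ in absolute value. Hence the fitted values of all $u_j$, and of all large upper cells except $\bar e$ and $\bar c$, are within $11K\le0.11h$ of $h$. The sum of the site totals of $e$ and $c$ is changed only by $J_{k-1}$, so $\hat x_{\bar e}+\hat x_{\bar c}\le4h$. Also $\hat x_{e'}+\hat x_{c'}=2h$.

For $j\le k-1$, let $q_j$ be the common value of $\hat x_s/\hat x_{\bar s}$ on $\Lambda_j$. We have $q_0\le7K/(6\cdot0.89h)$, so $2q_0\le3K/h$. For $j\le k-2$, the restriction of $J_j$ gives $q_{j+1}\le(1.11/0.89)^2q_j^2\le2q_j^2$. With $q=q_{k-1}$, it follows that

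$$
2q\le(3K/h)^{K/2}.
$$

The restriction of the added square gives $\hat x_e/\hat x_{e'}=\hat x_c/\hat x_{c'}=(\hat x_e+\hat x_c)/(2h)\le2q$.

Now consider $w=[\bar e]-[\bar c]-[e']+[c']$. It lies in $V$, being the difference between the vectors of the link from $e$ to $c$ and of the added square. Only three squares meet its support: the two links at $e$ and the added square. In each of them, the two large cells are paired with two small cells whose fitted values are at most $2q$ times as large. The part of the square vector $v$ on the large cells therefore has norm at most $\sqrt{2q}\,\|v\|$. For these three projections,

$$
\|\Pi_lw-w\|=|\langle w,v\rangle|/\|v\|\le\sqrt{2q}\,\|w\|,
$$

and all other projections fix $w$. Since each $\Pi_l$ has norm at most 1, we get $\|\Pi^tw-w\|\le3t\sqrt{2q}\,\|w\|$. Halving $w$ thus requires $t\ge1/(6\sqrt{2q})$, which proves (10).

The upper estimate in the last assertion follows from (9) and $N\le n$. For the lower estimate, take $k=\min\{2^{d-4}-2,\lfloor\frac14\log_2n\rfloor\}$ and $h=\lfloor n/(14k+4)\rfloor$. For large $n$ the conditions of (10) hold and $h/(3K)\ge\sqrt n$. Hence $\log\log R(d,n)\ge k\log2+\log\log n-O(1)$. ∎

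As an example, take $d=7$, $k=6$ and $h=6400$. This gives a table with 128 nonempty cells and $281{,}728$ observations whose halving time exceeds $10^{23}$ for every order.

## 6 Projections in an arbitrary order

Theorem 1 does not cover every way of selecting projections. One might, for instance, postpone some restrictions while repeating others many times. The next bound is smaller, but it applies to every sequence, including one chosen with knowledge of the estimate. It also needs only $O(N^2)$ observations.

**Theorem 3.** *Let $d\ge4$ and $\ell=2^{d-3}-1$. There are an SG on $d$ binary variables and a table of at most $215\cdot4^d$ observations, without empty cells, such that every sequence of at most $16^\ell/100$ projections ends at distance at least $1/1000$ from the ML estimate.*

*Proof.* Let $s_0,\dots,s_{2\ell}$ be cells with $X_1=X_2=0$ that follow a Gray code in the other variables. For $1\le i\le2\ell$, obtain $p_i$ from $s_{i-1}$ and $q_i$ from $s_i$ by setting $X_1=1$ if $i$ is odd, and $X_2=1$ if $i$ is even. All these cells are distinct. The SG consists of the squares $(s_{i-1},q_i;s_i,p_i)$, with vectors $v_i$ and restrictions

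$$
x_{s_i}/x_{s_{i-1}}=x_{q_i}/x_{p_i}. \tag{11}
$$

Put $h=100\ell$. Give $s_0$ the count $h$. Give $(p_i,q_i)$ the counts $(32h,2h)$ for $i\le\ell$ and $(h,100h)$ for $i>\ell$. All other counts are 1. Then $n\le137h\ell\le215\cdot4^d$.

Write $x=x^0+\sum_iF_iv_i$ and $F_{2\ell+1}=0$. We have $x_{s_0}=h-F_1$ and $x_{s_i}=1+F_i-F_{i+1}$ for $i\ge1$. Positivity gives $F_1<h$ and $F_{i+1}<F_i+1$.

We first show that the ML estimate has $\hat F_\ell>h/4$. Otherwise $\hat F_i\le1.01h$ for $i\le\ell$ and $\hat F_i\le0.26h$ for $i>\ell$. The ratios (11) then exceed $1/34$ and $68$, respectively. The fitted values of $s_0,\dots,s_{\ell-1}$ sum to at least $3h/4$, so one of them is at least 75. Multiplying the ratios from that cell onwards gives $\hat x_{s_{2\ell}}\ge75\cdot2^\ell$. This contradicts $\hat x_{s_{2\ell}}=1+\hat F_{2\ell}\le1+26\ell$. It follows that $\hat F_i>0.24h$ for all $i\le\ell$.

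For the iterates, put $\beta_j=16^{-j}h$ and

$$
G_i=F_i+\sum_{j=1}^{i-1}(\beta_j-1),\qquad1\le i\le\ell .
$$

Then $G_i-G_{i+1}=x_{s_i}-\beta_i$ for $i<\ell$, and $-\ell\le G_i-F_i\le h/15$. Let $\Phi$ be the maximum of $h/15$ and all values taken so far by $G_1,\dots,G_\ell$. Initially $\Phi=h/15$.

The projection for square $i$ changes only the coefficient $F_i$. Suppose that it increases $\Phi$, so that $i\le\ell$. Afterwards $G_i$ exceeds $h/15$ and every other $G_j$. Hence $F_i>0$ and $x_{s_{i-1}}<\beta_{i-1}$. Since $F_i>0$, the ratio (11) is less than $1/16$, and therefore $x_{s_i}<\beta_i$.

For $i<\ell$ this contradicts $G_i>G_{i+1}$. So $i=\ell$, and the increase in $\Phi$ is at most the increase in $x_{s_\ell}$, which is less than $\beta_\ell$.

After at most $16^\ell/100$ projections we thus have $F_i\le h/15+h/100+\ell<0.09h$ for all $i\le\ell$. The cells $p_1,\dots,p_\ell$ then show that the distance from $\hat x$ is at least $0.15h\ell/n\ge1/1000$. ∎

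## 7 Discussion

The delay found here belongs to the algorithm, since the estimation problem itself is tractable. By (2), the ML estimate maximizes entropy over an explicitly given polytope. The ellipsoid method therefore approximates it within $\epsilon$ in time polynomial in $N$, $\log n$ and $\log(1/\epsilon)$ (Grötschel et al., 1988).

Corollary 1 also shows that a small change over a cycle does not certify accuracy. The usual duality gap does. An iterate $x$ has the same ML estimate as $x^0$, so for any table $y$ in the model, the divergence from $x$ to $y$ bounds the divergence from $x$ to $\hat x$. Pinsker's inequality turns this into a bound on the distance.

These are worst-case results, and they do not imply slow convergence for the data sets analysed by Nyman et al. (2014b). The constants in Theorem 1 have not been optimized and lead to very large samples.

Two questions are not settled here. The upper bound in Theorem 2 is local, so it does not exclude an even longer delay before the iterates come close to the estimate. We also do not know whether the bound of Theorem 3, which holds for every order, can be raised from doubly to triply exponential.

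## Appendix A

*Proof of Lemma 2.* Put $\eta=h-1$ and $\eta'=h/25-1$, and define

$$
\begin{aligned}
\tau_j&=6\eta(1-2^{-j-1})\quad(0\le j\le k-2), &\tau_{k-1}&=\tau_{k-2}+12\eta+2\eta',\\
\tau_+&=\tau_{k-1}+\eta, &\tau_*&=-\tau_+-\eta'.
\end{aligned}
$$

These are integers because $h$ is admissible. All have absolute value at most $20h$, and all except $\tau_*$ are at least $3\eta$.

Let $\sigma$ be the combination of the junction vectors with these coefficients. By (4), its level sums are

$$
\Delta_j=6\eta\quad(j\le k-2),\qquad\Delta_{k-1}=11\eta,\qquad\Delta_k=\eta,\qquad\Delta_{k+1}=\eta'.
$$

These are exactly the amounts needed to raise the small cells of each level from 1 to their values in $\hat x$.

Define $x^0$ to equal 1 on the small cells, $h$ on the idle cells, and $\hat x-\sigma$ on the $u$-cells. For a site $s$ in $\Lambda_0,\dots,\Lambda_{k-1}$, put

$$
x^0_{\bar s}=60h+\eta-\sigma_s .
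$$

Each such site other than $f$ belongs to at most one junction, and $\sigma_f=-\eta'$. Hence $|\sigma_s|\le20h$, which gives the range for the upper cells. The range for the $u$-cells follows from $x^0_{u_j}=h+\tau_j$, $x^0_{u_+}=25h+\tau_+$ and $x^0_{u_*}=25h+\tau_*$.

The vector $\hat x-x^0-\sigma$ is supported on the sites of $\Lambda_0,\dots,\Lambda_{k-1}$, and all its site totals and level sums are zero. It is therefore a combination of link vectors. Thus $\hat x-x^0\in V$, and (2) identifies $\hat x$ as the ML estimate. ∎
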